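# ReduNet Separates K Classes into Orthogonal Subspaces at Width K²

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep network can be built without backpropagation by computing each layer in closed form from the output of the previous one. ReduNet is a prominent example. It is designed to send different classes to orthogonal subspaces, but the evidence that it does so has been empirical. We answer two questions about its construction from labeled data. First, *do the layers converge to orthogonal class subspaces?* Second, *how wide must the network be?* For $K$ balanced classes and all but finitely many values of the precision $\varepsilon$, we prove that almost every input converges to orthogonal subspaces once the width reaches $(K-1)^2/(1+\varepsilon^2)^2+2K-1$. This quantity never exceeds $K^2$ and does not depend on the sample size. It is also tight up to an additive $O(K)$: slightly narrower networks fail on an open set of inputs.

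## 1 INTRODUCTION

The principle of maximal coding rate reduction (MCR²) asks for features whose overall volume is large while the volume of each class is small (Yu et al., 2020). Unrolling projected gradient ascent on this objective produces ReduNet, a network whose weights are explicit functions of class second moments (Chan et al., 2022). The case for this design rests on the geometry of the optimum, where, under suitable assumptions, the classes occupy orthogonal subspaces. Yet the objective is nonconvex, and a recent textbook account supports the network's arrival at this geometry with simulations (Buchanan et al., 2026). This leaves two questions.

1. *Do the layers converge to orthogonal class subspaces?*
2. *How wide must the network be?*

Question 1 asks whether greedy layers can become trapped. We prove that they always converge. We also prove that, in a sufficiently wide network, the limit is orthogonal for almost every input. The data need not lie near subspaces, and the sample may be arbitrarily larger than the width.

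For Question 2, the natural guess is width $K$, which leaves room for $K$ orthogonal subspaces. The true answer is quadratic. At fixed precision, the critical width is $(K-1)^2/(1+\varepsilon^2)^2+O(K)$. Below it, the classes can settle into a stable arrangement in which each one keeps a private subspace and also occupies one vertex of a shared simplex.

**Related Work.** Yu et al. (2020) characterized the global maximizers of MCR² when the class ranks are capped in advance and the caps fit within the width. Their result does not address local maximizers. The closest work is by Wang et al. (2024). They replaced feature normalization by a Frobenius-norm penalty, and showed that the local maximizers are then class-orthogonal and the remaining critical points are strict saddles. We keep the normalization that ReduNet uses. The distinction matters, since Theorem 3 shows that their conclusion can fail under normalization.

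Benign landscapes are also known for neural collapse (Papyan et al., 2020), both with penalties (Zhu et al., 2021) and with normalized features (Yaras et al., 2022). Those results concern the cross-entropy loss and need a width of only about $K$.

Our proofs borrow two ideas from frame theory. Perturbing a frame along a linear dependency is the method of Benedetto and Fickus (2003). The special role of frames that split into orthogonal parts appears in Dykema and Strawn (2006). Theorem 1 adapts standard arguments (Absil et al., 2005; Journée et al., 2010; Lee et al., 2019). The main contributions are Theorems 2 and 3.

## 2 MODELING REDUNET

**Layer Construction.** Let $Z=[z_1,\dots,z_m]$ consist of unit vectors in $\mathbb R^d$, where $d\ge2$ is the width. There are $K\ge2$ classes. Class $j$ has index set $I_j$, size $m_j\ge1$ and proportion $\pi_j=m_j/m$. Given a precision $\varepsilon>0$, put $c=d/\varepsilon^2$ and

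$$A_j=\frac{c}{m_j}\sum_{i\in I_j}z_iz_i^T,\qquad A=\sum_j\pi_jA_j .$$

Each of these matrices has trace $c$. The weights of a layer are the expansion matrix $E=(I+A)^{-1}$ and the compression matrices $C_j=(I+A_j)^{-1}$. With step size $\eta$, the layer $T$ acts by

$$z_i\ \mapsto\ \frac{z_i+\eta(E-C_j)z_i}{\|z_i+\eta(E-C_j)z_i\|},\qquad i\in I_j. \tag{1}$$

We have absorbed the common factor $c/m$ of Chan et al. (2022) into $\eta$. The output at depth $\ell$ is $Z^\ell=T^\ell(Z^0)$. "Almost every input" refers to surface measure on $\mathcal M=(S^{d-1})^m$.

**Network Objective.** Eq. (1) is projected gradient ascent on twice the rate reduction,

$$f(Z)=\log\det(I+A)-\sum_j\pi_j\log\det(I+A_j).$$

We call a critical point of $f$ on $\mathcal M$ *stable* if its Hessian is negative semidefinite. We call $Z$ *class-orthogonal* if $z_i^Tz_{i'}=0$ whenever $i$ and $i'$ have different labels.

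**Where Do the Labels Enter?** Eq. (1) uses the true class of each training sample. To process points without labels, Chan et al. (2022) substitute a softmax estimate based on the norms $\|C_jz\|$. We analyze the exact recursion and return to the estimate in Corollary 2.

## 3 ANALYZING REDUNET

The layers converge for a range of step sizes that does not depend on the data. We prove the following in App. A.

**Theorem 1.** *Let $0<\eta<1/5$.*

*I. For every input, $f(Z^\ell)$ is nondecreasing and $Z^\ell$ converges to a critical point $Z^\infty$.*

*II. For almost every input, $Z^\infty$ is stable.*

**What Does the Network Converge To?** It remains to identify the stable points. Let $\kappa=1/\min_j\pi_j$, so that $\kappa=K$ for balanced classes, and define

$$d^*=2\kappa-1+\frac{(\kappa-1)^2}{(1+\varepsilon^2)^2}\ <\ \kappa^2 .$$

Our main result is proved in App. B.

**Theorem 2.** *There is a finite set $\mathcal E$, depending only on $d$ and the class sizes, with the following property. Assume one of the conditions*

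*(a) $d\ge d^*$ and $\varepsilon\notin\mathcal E$;  (b) $d\ge m$;  (c) $K=2$.*

*Then at every stable point:*

*I. the features are class-orthogonal;*

*II. the nonzero eigenvalues of each $A_j$ are equal, except possibly for one smaller eigenvalue;*

*III. class $j$ spans at most $\max(1,c\sqrt{\pi_j})$ dimensions.*

*In particular, for $0<\eta<1/5$, these statements hold at $Z^\infty$ for almost every input.*

The proof has three steps. First, directions shared between classes must lie in the bottom eigenspace of $A$, whose eigenvalue is at most $c/d$. Second, classes can exchange energy in these directions without changing $A$, because rotations absorb the exchange. This improves the compression term at second order. Third, normalization forces each class to make up the energy from its private subspace, and the cost of doing so falls as that subspace grows. Beyond width $d^*$, the gain exceeds the cost.

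Two consequences are proved in App. C. The first concerns the alternative normalization of Yu et al. (2020).

**Corollary 1.** *Constrain only $\sum_{i\in I_j}\|z_i\|^2=m_j$ for each class. If $d\ge d^*$, $d\ge m$ or $K=2$, then every critical point that is not class-orthogonal has a direction of positive curvature. No value of $\varepsilon$ is excluded.*

**Corollary 2.** *Under the assumptions of Theorems 1 and 2, almost every input has the following properties.*

*I. At all sufficiently deep layers, $\arg\min_j\|C_jz_i\|$ is the true label of every training sample.*

*II. If $c\sqrt{\pi_j}<2$ for all $j$, the classes collapse onto orthogonal lines, and $Z^\infty$ is a global maximizer.*

## 4 TIGHTNESS

**Is the Quadratic Width Necessary?** It is, including its leading constant. Theorem 2 also cannot be strengthened to global optimality at every precision. Both facts are proved in App. D.

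**Theorem 3.** *Let $0<\eta<1/5$.*

*I. Let $k\ge1$, and let the classes have a common size of at least $k+1$. If*

$$d=K(k+1)-1\ \le\ \frac{(K-1)^2}{(1+\varepsilon^2)^2}-6K,$$

*then on a nonempty open set of inputs, $Z^\infty$ is not class-orthogonal.*

*II. If $d>K$, $m>K$ and $\varepsilon$ is sufficiently small, then on a nonempty open set of inputs, $Z^\infty$ is not a global maximizer.*

Whenever Part I applies, its largest width is within $9K$ of $d^*$. For example, at $\varepsilon^2=1/2$, ten balanced classes give $d^*=55$. One hundred classes give $d^*=4555$, while width $3699$ can fail.

**Conclusion.** Closed-form layers suffice to reach the geometry that MCR² prescribes. At fixed precision and large sample size, guaranteeing this requires a width quadratic in the number of classes. The dimensions of the resulting subspaces can still depend on the input.

**Limitations.** Our results concern training features under the labeled recursion (1). They do not cover errors in the softmax estimate, test error, or the number of layers needed. Condition (a) excludes finitely many precisions, at which second-order analysis can be inconclusive. Tightness is established for balanced classes.

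## References

Absil, Mahony and Andrews (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*

Benedetto and Fickus (2003). Finite normalized tight frames. *Adv. Comput. Math.*

Buchanan, Pai, Wang and Ma (2026). *Principles and Practice of Deep Representation Learning.* arXiv:2606.06624.

Chan, Yu, You, Qi, Wright and Ma (2022). ReduNet: A white-box deep network from the principle of maximizing rate reduction. *JMLR.*

Dykema and Strawn (2006). Manifold structure of spaces of spherical tight frames. *Int. J. Pure Appl. Math.*

Journée, Nesterov, Richtárik and Sepulchre (2010). Generalized power method for sparse principal component analysis. *JMLR.*

Lee, Panageas, Piliouras, Simchowitz, Jordan and Recht (2019). First-order methods almost always avoid strict saddle points. *Math. Program.*

Papyan, Han and Donoho (2020). Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS.*

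Wang, Liu, Pai, Yu, Zhu, Qu and Ma (2024). A global geometric analysis of maximal coding rate reduction. *ICML.*

Yaras, Wang, Zhu, Balzano and Qu (2022). Neural collapse with normalized features: A geometric analysis over the Riemannian manifold. *NeurIPS.*

Yu, Chan, You, Song and Ma (2020). Learning diverse and discriminative representations via the principle of maximal coding rate reduction. *NeurIPS.*

Zhu, Ding, Zhou, Li, You, Sulam and Qu (2021). A geometric analysis of neural collapse with unconstrained features. *NeurIPS.*

## A Proof for Theorem 1

**Assumptions and Notations.**

1. Put $y_i=\sqrt{c/m_j}\,z_i$ for $i\in I_j$. Collect these columns in $Y_j$, so that $A_j=Y_jY_j^T$.
2. Put $G_j=E-C_j$. Its operator norm is at most $1$.
3. A *move* $V$ perturbs each $Y_j$ in a direction $V_j$ with columns $v_i$. It induces $\dot A_j=V_jY_j^T+Y_jV_j^T$ and $\dot A=\sum_j\pi_j\dot A_j$.
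4. Put $F=\frac{m}{2c}f$, defined on all of $\mathbb R^{d\times m}$. Then $\nabla_{z_i}F=G_jz_i$.
5. Unmarked matrix norms are Frobenius norms.

**Smoothness.** The second derivative of $f$ along a move is

$$\sum_j\pi_j\Big[2\operatorname{tr}(V_j^TG_jV_j)+\operatorname{tr}\big((C_j\dot A_j)^2\big)\Big]-\operatorname{tr}\big((E\dot A)^2\big). \tag{2}$$

Since $\|C_j^{1/2}Y_j\|_{\rm op}\le1$, we have $0\le\operatorname{tr}((C_j\dot A_j)^2)\le4\|V_j\|^2$. Concatenating the matrices $\sqrt{\pi_j}Y_j$ similarly gives $0\le\operatorname{tr}((E\dot A)^2)\le4\sum_j\pi_j\|V_j\|^2$. Because $\sum_j\pi_j\|V_j\|^2=\frac cm\|\dot Z\|^2$, it follows that $\|\nabla^2F\|_{\rm op}\le3$.

**Proof of Part I.** The point $Z'=T(Z)$ maximizes $\langle Z+\eta\nabla F(Z),\cdot\rangle$ on $\mathcal M$. Hence $\langle\nabla F,Z'-Z\rangle\ge\|Z'-Z\|^2/(2\eta)$, and smoothness gives

$$F(Z')-F(Z)\ge\|Z'-Z\|^2. \tag{3}$$

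Taking the tangential part of $z_i'-z_i$ in Eq. (1) bounds the gradient on $\mathcal M$:

$$\|\operatorname{grad}F(Z)\|\le(1+1/\eta)\|Z'-Z\|. \tag{4}$$

Let $\delta_\ell=\lim_nF(Z^n)-F(Z^\ell)$. If some $\delta_\ell=0$, the sequence is eventually constant. Otherwise, we use the Łojasiewicz inequality on the compact analytic manifold $\mathcal M$. It provides $\beta\in(0,1)$ and $L>0$ such that $\delta_\ell^{1-\beta}\le L\|\operatorname{grad}F(Z^\ell)\|$ for large $\ell$. By concavity and Eqs. (3) and (4),

$$\delta_\ell^\beta-\delta_{\ell+1}^\beta\ge\beta\delta_\ell^{\beta-1}(\delta_\ell-\delta_{\ell+1})\ge\frac{\beta\,\|Z^{\ell+1}-Z^\ell\|}{L(1+1/\eta)} .$$

The steps are therefore summable. The limit is critical by Eq. (4).

**Proof of Part II.** We use the following theorem of Lee et al. (2019). Suppose a $C^1$ self-map of a manifold has an invertible derivative everywhere. Then the points that converge to a fixed point with an eigenvalue of modulus greater than $1$ form a null set.

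Suppose $DT(Z)\xi=0$ for a tangent vector $\xi\ne0$. Then the $i$th column of $(I+\eta\nabla^2F)\xi$ equals $t_i(z_i+\eta G_jz_i)$ for some scalar $t_i$. Taking the inner product with $\xi$, and separately taking norms, gives

$$(1-3\eta)\|\xi\|\le\eta\|t\|,\qquad(1-\eta)\|t\|\le(1+3\eta)\|\xi\|.$$

Together these force $\eta\ge1/5$. So $DT$ is invertible.

At a critical point, $G_jz_i=\theta_iz_i$ with $|\theta_i|\le1$. There, $DT=I+\eta N^{-1}\operatorname{Hess}F$, where $N$ multiplies column $i$ by $1+\eta\theta_i>0$. If the Hessian has a positive eigenvalue, then $DT$ has an eigenvalue greater than $1$. The cited theorem completes the proof. ∎

## B Proof for Theorem 2

**Assumptions and Notations.** Fix a stable point, so that $G_jy_i=\theta_iy_i$ for $i\in I_j$.

1. By Eq. (2), the Lagrangian $f-\sum_j\pi_j\sum_{i\in I_j}\theta_i\|y_i\|^2$ has Hessian
$$H(V)=\sum_j\pi_j\Big[2\sum_{i\in I_j}v_i^T(G_j-\theta_iI)v_i+\operatorname{tr}\big((C_j\dot A_j)^2\big)\Big]-\operatorname{tr}\big((E\dot A)^2\big). \tag{5}$$
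Stability means that $H(V)\le0$ whenever $v_i\perp y_i$ for all $i$.

2. Join two samples of the same class if they are not orthogonal. We call the connected components *groups*. Since $G_j$ is symmetric, $\theta_i$ is constant on each group. Different groups of a class have orthogonal spans.

3. The span of a group is invariant under $A_j$, and $E=C_j+\theta I$ on it. Consequently $\sum_{i\in\text{group}}y_iy_i^T$ commutes with $A$.

4. In the span of each group, fix an orthonormal eigenbasis of $A_j$. We call these vectors *axes*. Axes of different classes count as distinct even if they coincide. An axis $u$ of class $j$ satisfies $A_ju=\mu_uu$ and $Au=\lambda_uu$ with $\mu_u>0$. Put
$$E_u=\frac1{1+\lambda_u},\qquad e_u=\frac1{1+\mu_u},\qquad r_u=\frac{E_u}{e_u}.$$
The multiplier of its group is $\theta=E_u-e_u$.

5. Join two axes if they are not orthogonal. We call the connected components *blocks*. Different blocks have orthogonal spans, and $\lambda_u$ is constant on each block.

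6. An axis is *private* if it has no neighbor, and then $\lambda_u=\pi_j\mu_u$. Otherwise it is *shared*, and $\lambda_u>\pi_j\mu_u$. The point is class-orthogonal exactly when no axis is shared.

**Lemma 1.** *Call $V$ admissible if $\sum_iy_i^Tv_i=0$ over each group. Then $H(V)\le0$ for every admissible $V$.*

*Proof.* The Lagrangian is unchanged when the matrix of a group is multiplied on the right by an orthogonal matrix. Its gradient therefore vanishes along this orbit, and the tangent directions of the orbit lie in the kernel of $H$.

For adjacent samples $i,i'$, one such direction is $v_i=y_{i'}$, $v_{i'}=-y_i$. It changes $y_i^Tv_i$ and $y_{i'}^Tv_{i'}$ by opposite nonzero amounts. By adding these directions along a spanning tree, we can make any admissible move satisfy $v_i\perp y_i$ without changing $H$. ∎

**Lemma 2.** *All samples of class $j$ have the same multiplier, denoted $\theta_j$. Distinct axes $u,v$ of class $j$ satisfy $r_ur_v\ge1/\pi_j$.*

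*Proof.* Move only class $j$, with $V_j=(\alpha vu^T/\mu_u+\beta uv^T/\mu_v)Y_j$. This move is admissible, and $\dot A_j=(\alpha+\beta)(uv^T+vu^T)$. Let $\Delta$ be the multiplier of $v$ minus that of $u$. Eq. (5) gives

$$\frac{H(V)}{2\pi_j}=\Delta\Big(\frac{\alpha^2}{\mu_u}-\frac{\beta^2}{\mu_v}\Big)+(\alpha+\beta)^2(e_ue_v-\pi_jE_uE_v). \tag{6}$$

Suppose a group $P$ has a smaller multiplier than another group $Q$ of the same class.

If $\sum_{i\in P}s_iy_i=0$ with $s\ne0$, take an axis $v$ of $Q$ and set $v_i=s_iv$ for $i\in P$. Then $\dot A_j=0$ and $H>0$. So the samples of $P$ are linearly independent.

It follows that $P$ has an axis $u$ with $\mu_u\le c/m_j$. The group $Q$ has an axis $v$ with $\mu_v\ge c/m_j$. With $\alpha=1$ and $\beta=-1+\delta$, Eq. (6) is at least $2\Delta\delta/\mu_v-O(\delta^2)$. This is positive for small $\delta>0$, a contradiction.

Thus $\Delta=0$ always, and Eq. (6) yields the second claim. ∎

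**Lemma 3.** *If $u$ is shared, then $\lambda_u$ is the smallest eigenvalue of $A$.*

*Proof.* Let $u$ belong to class $j$. Suppose $v$ is a unit eigenvector of $A$ with eigenvalue $\lambda_v<\lambda_u$, and put $E_v=1/(1+\lambda_v)$. Set $V_l=s_lvu^TY_l$, where

$$s_j=1,\qquad s_l=-\frac{\pi_j\mu_u}{\lambda_u-\pi_j\mu_u}\quad(l\ne j).$$

Then $\sum_l\pi_ls_lA_lu=0$, so $\dot A=0$. Every matrix that commutes with $A$ has zero $(u,v)$ entry. By item 3, the move is admissible.

Using $G_lA_l=\sum_{i\in I_l}\theta_iy_iy_i^T$ and $C_lA_l=I-C_l$ in Eq. (5), we obtain

$$\frac{H(V)}2=\sum_l\pi_ls_l^2\Big[(E_v-E_u)\,u^TA_lu+(1-u^TC_lu)(1-v^TC_lv)\Big]>0 .$$

This contradicts Lemma 1. ∎

**The Spectrum of a Class.** A private axis of class $j$ with eigenvalue $\mu$ has

$$\theta_j=\frac1{1+\pi_j\mu}-\frac1{1+\mu}>0,\qquad r=\frac{1+\mu}{1+\pi_j\mu}. \tag{7}$$

The first function increases up to $\mu=\pi_j^{-1/2}$ and decreases afterwards. The second is increasing and log-concave, and it equals $\pi_j^{-1/2}$ at that same point.

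Suppose the point is class-orthogonal. Then $A_j$ has at most two distinct nonzero eigenvalues. By Lemma 2, at most one axis has $\mu<\pi_j^{-1/2}$, which proves Part II. Lemma 2 and log-concavity also give $\mu_u+\mu_v\ge2\pi_j^{-1/2}$ for distinct axes. Averaging over pairs proves Part III.

It remains to prove Part I. **From now on, assume that shared axes exist.** Let $U$ be their span. By Lemma 3, $A=\lambda I$ on $U$, where

$$0<\lambda=\lambda_{\min}(A)\le c/d=1/\varepsilon^2. \tag{8}$$

Consider a class $j$ with $n_j\ge1$ shared axes and $k_j\ge0$ private axes. By Lemma 2, its shared axes have a common eigenvalue $b_j<\lambda/\pi_j$. Thus $A_j=b_j\Pi_j$ on $U$, where $\Pi_j$ is an orthogonal projection.

Let $u$ be a shared axis and $v$ a private axis of this class. Since $r=1/(1-\theta_j(1+\lambda))$ on an axis with eigenvalue $\lambda$ of $A$, and $\lambda_v\ge\lambda_u$, we have $r_v\ge r_u$. Lemma 2 gives $r_v\ge\pi_j^{-1/2}$. All private axes therefore lie on the decreasing branch in Eq. (7), and they have a common eigenvalue $a_j$. In summary,

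$$n_jb_j+k_ja_j=c,\qquad \frac1{1+\lambda}=\frac1{1+b_j}+\frac1{1+\pi_ja_j}-\frac1{1+a_j}\quad\text{if }k_j\ge1. \tag{9}$$

When $k_j\ge1$, we also have $a_j>b_j$, because $\pi_ja_j\ge\lambda>\pi_jb_j$.

**Condition (b).** The matrix $A$ is nonsingular, so the axes span $\mathbb R^d$. Expanding $Au=\lambda u$ over the axes expresses a shared axis $u$ through the others. Hence there are more than $d$ axes. There are at most $m$, so $d<m$.

**Condition (c).** We have $\pi_1b_1\Pi_1+\pi_2b_2\Pi_2=\lambda I$ on $U$, and both coefficients are below $\lambda$. Neither projection can have a kernel, so $\pi_1b_1+\pi_2b_2=\lambda$.

Some class then has $b_j\le\lambda$, that is, $\theta_j\le0$. By Eq. (7), it has no private axis. Therefore $c=b_j\dim U\le\lambda d\le c$. This forces $U=\mathbb R^d$ and $b_j=\lambda$. The class has $d\ge2$ axes with $r=1$, contradicting Lemma 2.

**Moves of Shared Axes.** For condition (a), choose $p_w\in U$ for each shared axis $w$. Set $V_j=\sum_wp_ww^TY_j$, summing over the shared axes of class $j$. Then $\dot A_j=b_j\sum_w(p_ww^T+wp_w^T)$.

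On $U$, we have $G_j-\theta_jI=-\frac{b_j}{1+b_j}(I-\Pi_j)$. Its contribution to Eq. (5) cancels the part of $\operatorname{tr}((C_j\dot A_j)^2)$ that involves $(I-\Pi_j)p_w$. This leaves

$$H(V)=\sum_j\frac{\pi_j\|\Pi_j\dot A_j\Pi_j\|^2}{(1+b_j)^2}-\frac{\|\dot A\|^2}{(1+\lambda)^2}. \tag{10}$$

We call the move a *turn* if $p_w\perp w$ for all $w$. Turns are admissible and have $w^T\dot A_jw=0$ for each axis $w$ of class $j$.

Turns within the span $W$ of one block can produce any traceless symmetric $\dot A$ on $W$. Indeed, a symmetric matrix orthogonal to all such $\dot A$ has every axis of the block as an eigenvector. By connectivity, it is scalar on $W$.

**Lemma 4.** *Each class has at most two shared axes. If it has two, they lie in the same block and in different groups. Every block of shared axes either contains two classes with $n_j=1$, or consists of exactly two classes with $n_j=2$.*

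*Proof.* Let $u,v$ be distinct shared axes of class $j$.

**Step 1: a separating matrix.** By Eq. (10), every turn with $\dot A=0$ satisfies $p_u^Tv+p_v^Tu=0$. On turns, this linear functional therefore equals $\frac12\operatorname{tr}(M\dot A)$ for some symmetric $M$ on $U$. Varying one $p_w$ at a time shows that every shared axis other than $u,v$ is an eigenvector of $M$, and that

$$\pi_jb_jMu-v\in\mathbb Ru,\qquad\pi_jb_jMv-u\in\mathbb Rv .$$

Thus $M$ preserves $\operatorname{span}(u,v)$ and has a nonzero off-diagonal entry there. Its unit eigenvectors $u',v'$ in this plane have distinct eigenvalues. Neither is orthogonal to $u$ or to $v$.

**Step 2: neighbors.** Every other shared axis is orthogonal to $u'$ or to $v'$. It follows that $u$ and $v$ have the same neighbors, and hence lie in the same block.

Since $u'^TAu'=\lambda>\pi_jb_j$, some neighbor $w'$ is not orthogonal to $u'$. Likewise, some neighbor $w''$ is not orthogonal to $v'$. These two neighbors have different eigenvalues under $M$, whereas adjacent eigenvectors have equal eigenvalues. So every path from $w'$ to $w''$ passes through $u$ or $v$.

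A third shared axis of class $j$ would also have the same neighbors as $u$. It would then join $w'$ to $w''$, which is impossible.

**Step 3: groups.** If $u,v$ were in one group, the move $p_u=u$, $p_v=-v$ would be admissible. Its $\dot A$ is traceless and can be cancelled by a turn. Eq. (10) would then be positive.

**Step 4: blocks.** Within a block, merge the axes of each class into one vertex. The resulting graph is connected and has at least two vertices. It therefore has two vertices that are not cut vertices.

Suppose one of them has $n_j=2$. If at least two vertices remained after its removal, their axes would also form a connected graph, since merged axes have identical neighbors. This contradicts Step 2. So only one other class remains, and it owns both $w'$ and $w''$. ∎

The next lemma is the source of the quadratic threshold. Put $s=\lambda/(1+\lambda)$, so that $s\le1/(1+\varepsilon^2)$ by Eq. (8). Define the increasing function

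$$B(x)=\begin{cases}x,&x\le1,\\ 2x-1+(x-1)^2s^2,&x\ge1.\end{cases}$$

For a shared axis $u$, let $t_u$ be the sum of the eigenvalues $\mu$ over the axes in its group.

**Lemma 5.** *Among any two shared axes in one block, at least one satisfies $t_u/\lambda\le B(\mu_u/\lambda)$.*

*Proof.* By Lemma 4, each axis is the only shared axis in its group. If that group has no private axis, then $t_u=\mu_u$ and the claim holds.

Otherwise, let the axes $u_1,u_2$ belong to classes $j_1,j_2$, possibly equal. Let their groups contain $q_1,q_2\ge1$ private axes. We build a move as follows.

- Scale along $u_1,u_2$, so that the corresponding diagonal entries of $\dot A_{j_1},\dot A_{j_2}$ are $1/\pi_{j_1}$ and $-1/\pi_{j_2}$.
- In each group, spread the opposite change equally over the private axes. This makes the move admissible.
- Add a turn that cancels $u_1u_1^T-u_2u_2^T$, so that $\dot A$ vanishes on $U$.

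A change $\delta$ on a private axis $v$ of class $j$ contributes $-\pi_jh_j\delta^2$ to Eq. (5), where $h_j=\pi_jE_v^2-e_v^2$. Combining this with Eq. (10),

$$0\ge H(V)\ge\sum_{\nu=1}^2\frac1{\pi_{j_\nu}}\Big(e_{u_\nu}^2-\frac{h_{j_\nu}}{q_\nu}\Big).$$

So one of the two axes, say $u$ in class $j$, has $qe_u^2\le h_j$. Multiplying by $a_j$ gives

$$(t_u-b_j)e_u^2\le a_jh_j=(E_v-e_v)(1-E_v-e_v)\le\theta_j(1-\theta_j).$$

Write $r=r_u$, which exceeds $1$ because $\theta_j>0$. We have

$$\theta_j=e_u(r-1),\qquad1-\theta_j=e_u(r\lambda+1),\qquad b_j=r\lambda+r-1.$$

Hence $t_u\le r^2\lambda+2(r-1)$. Substituting $r=1+(b_j/\lambda-1)s$ gives the claim. ∎

Lemma 5 bounds the trace of a group, whereas we need the trace $c$ of a whole class. For each group, record the pair (number of shared axes, number of private axes). Call a class with a shared axis *locked* if two of its groups have non-proportional pairs. By Lemma 4, a class that is not locked has

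$$t_u=c/n_j\quad\text{for each of its shared axes.} \tag{11}$$

**Lemma 6.** *Locked classes occur at stable points for only finitely many $\varepsilon$.*

*Proof.* The trace of a group is an integer multiple of $c/m_j$. If class $j$ is locked, two independent linear equations therefore give $b_j=\alpha c$ and $a_j=\beta c$. Here $0<\alpha<\beta$ come from a finite list determined by $d$ and $m_j$. Eq. (9) becomes

$$\frac1{1+\lambda}=\frac1{1+\alpha c}+\frac1{1+\pi_j\beta c}-\frac1{1+\beta c}. \tag{12}$$

As a rational function of $c$, the right side has at least two poles and only a simple zero at infinity. It therefore has a zero $c_0\in\mathbb C$.

Let the block containing the shared axes of class $j$ span $n$ dimensions. Taking the trace of $A$ there gives

$$n\lambda=\sum_l\pi_ln_lb_l, \tag{13}$$

where $l$ runs over the classes in the block and $n_l\le n$.

Fix all the discrete parameters, for which there are finitely many choices. Regard Eqs. (12) and (13), together with Eq. (9) for each $l$, as a system over $\mathbb C$ with nonzero denominators. By Chevalley's theorem, the set of $c$ for which it has a solution is constructible. That set is therefore finite or cofinite.

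Suppose it is cofinite, and take solutions with $c\to c_0$. Then $|\lambda|\to\infty$. Along a subsequence, each $b_l$ is either bounded or tends to infinity.

In the first case, $b_l/\lambda\to0$. In the second case, $k_l\ge1$ and $a_l/b_l\to-n_l/k_l$. Multiplying the second equation in (9) by $b_l$ then gives

$$\frac{b_l}{\lambda}\to1-\frac{k_l}{n_l}\Big(\frac1{\pi_l}-1\Big)<1.$$

All the limits are real and less than $1$. Eq. (13) yields $n<\sum_l\pi_ln_l\le n$, a contradiction. ∎

**Condition (a).** Let $\mathcal E$ be the set from Lemma 6. For $\varepsilon\notin\mathcal E$, Eq. (11) holds. Consider the two alternatives in Lemma 4.

If a block contains two classes with $n_j=1$, apply Lemma 5 to their shared axes. Since $b_j/\lambda<\kappa$, we obtain $c/\lambda<B(\kappa)$.

Otherwise, the block consists of two classes $j,l$ with two shared axes each. As under condition (c), $\pi_jb_j+\pi_lb_l=\lambda$. One of them, say $j$, has $b_j/\lambda\le\kappa/2$. Applying Lemma 5 to its two axes gives $c/\lambda\le2B(\kappa/2)<B(\kappa)$, where we used $\kappa\ge2$.

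In either case, Eq. (8) gives

$$d\le c/\lambda<B(\kappa)\le d^*.$$

So no shared axis exists when $d\ge d^*$. ∎

## C Proof for Corollaries 1 and 2

**Corollary 1.** Consider a critical point with negative semidefinite Hessian under the class-wise constraint. There is one multiplier per class, and Lemma 1 holds by definition if each whole class is treated as one group. The rest of App. B applies with these groups. No class can be locked, so Lemma 6 is not needed. ∎

**Corollary 2.** At a class-orthogonal limit, a sample of class $j$ has $\|C_jz_i\|<1$, while $\|C_lz_i\|=1$ for $l\ne j$. Part I follows by continuity.

Under the assumption of Part II, Theorem 2 shows that every stable point consists of $K$ orthogonal lines. All such points have the same value of $f$. A global maximizer is stable, so this value is the maximum. ∎

## D Proof for Theorem 3

**Assumptions and Notations.**

1. Let $x(Z)=(x_{ji})$ list the eigenvalues of each $A_j$ in decreasing order. It lies in $\mathcal X=\{x\ge0:\sum_ix_{ji}=c\text{ for all }j\}$.
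2. By the Schur–Horn theorem, every positive semidefinite matrix with trace $c$ and rank at most $m_j$ is realized as $A_j$ by some unit vectors.

**Lemma 7.** *Let $g$ have a strict local maximum on $\mathcal X$ at $x^*=x(Z^*)$. Suppose $f(Z)\le g(x(Z))$ whenever $x(Z)$ is near $x^*$, with equality at $Z^*$. Then for all small $\delta>0$, a nonempty open set of inputs stays forever in $\mathcal N=\{Z:\|x(Z)-x^*\|\le\delta\}$.*

*Proof.* For small $\delta$, the maximizers of $f$ on $\mathcal N$ form a compact set on which $x=x^*$. They are interior local maximizers, so they are fixed by $T$.

Consider the open sets $\{Z:\|x(Z)-x^*\|<\delta,\ f(Z)>f(Z^*)-\tau\}$. As $\tau\downarrow0$, they shrink to this compact set. For small $\tau$, continuity of $T$ preserves the first inequality, and Eq. (3) preserves the second. ∎

**Proof of Part I.** Write $Q=(K-1)/(1+\varepsilon^2)$.

**Step 1: the configuration.** Split $\mathbb R^d$ orthogonally into $K$ subspaces of dimension $k$, with projections $P_j$, and one subspace of dimension $K-1$. Let $u_1,\dots,u_K$ be the unit vertices of a regular simplex centered in the last subspace. Set

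$$A_j=aP_j+b\,u_ju_j^T,\qquad a=Kp,\quad b=(K-1)\lambda,\quad ka+b=c.$$

Then $A$ has eigenvalue $p$ with multiplicity $Kk$, and eigenvalue $\lambda$ with multiplicity $K-1$.

**Step 2: the parameters.** Let $\lambda$ range over $[(1-1/K)\varepsilon^{-2},\ \varepsilon^{-2}]$. The trace condition determines $p\ge\varepsilon^{-2}$. Put $r=(1+b)/(1+\lambda)$ and $r'=(1+a)/(1+p)$. Then

$$r'\ge r=1+\frac{(K-2)\lambda}{1+\lambda}\ge1+\frac{K-3}{1+\varepsilon^2}\ge Q-1 .$$

Since $Q^2\ge d+6K$ and $Q\le K-1$, it follows that

$$r'^2\ge rr'>K(k+5). \tag{14}$$

We want the two multipliers to agree:

$$\theta:=\frac1{1+p}-\frac1{1+a}=\frac1{1+\lambda}-\frac1{1+b}.$$

This is equivalent to $(p-\lambda)(rr'-K)=\lambda$. At the right endpoint of the interval, $p=\lambda$ and the left side is zero. At the left endpoint, $p-\lambda\ge\varepsilon^{-2}/K$, so the left side exceeds $\lambda$ by Eq. (14).

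Hence a solution exists, and it satisfies $0<p-\lambda<\lambda/K$. In particular,

$$\frac{1+a}{1+b}<\frac ab<\frac{K+1}{K-1}.$$

Put $h=K^{-1}(1+p)^{-2}-(1+a)^{-2}$. Using Eq. (14) and $Kk\le(K-1)^2$,

$$h(1+a)^2=\frac{r'^2}K-1>k+4\ge k\Big(\frac{K+1}{K-1}\Big)^2 .$$

Therefore

$$h>\frac{k}{(1+b)^2}. \tag{15}$$

**Step 3: an upper bound.** Let $x^*$ be the spectrum of this configuration. Define

$$\Lambda(x)=\frac{1}{K(K-1)}\sum_j\sum_{i>k}x_{ji},$$

$$g(x)=\sum_j\sum_{i\le k}\log\Big(1+\frac{x_{ji}}K\Big)+(K-1)\log(1+\Lambda(x))-\frac1K\sum_{j,i}\log(1+x_{ji}).$$

Near $x^*$, each of the $Kk$ numbers $x_{ji}/K$ with $i\le k$ exceeds $\Lambda(x)$, because $p>\lambda$.

The matrix $A$ dominates the sum of any $q$ of the corresponding rank-one terms. So its $q$ largest eigenvalues sum to at least the $q$ largest of these numbers. For $q>Kk$, the partial sums of the eigenvalues of $A$ are concave in $q$ and reach $c$ at $q=d$.

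Thus the spectrum of $A$ majorizes these $Kk$ numbers followed by $K-1$ copies of $\Lambda(x)$. By concavity of the logarithm, $f(Z)\le g(x(Z))$. Equality holds at our configuration.

**Step 4: strict maximality.** At $x^*$,

$$K\frac{\partial g}{\partial x_{ji}}=\theta>0\quad(i\le k+1),\qquad K\frac{\partial g}{\partial x_{ji}}=\frac1{1+\lambda}-1<0\quad(i>k+1).$$

Every feasible direction that enters a zero coordinate therefore decreases $g$ at first order.

In any other nonzero feasible direction $\xi$, we have $\xi_{j,k+1}=-\sum_{i\le k}\xi_{ji}$. Dropping the concave term in $\Lambda$ and applying Cauchy–Schwarz and Eq. (15),

$$K\,D^2g[\xi,\xi]\le-\Big(h-\frac{k}{(1+b)^2}\Big)\sum_j\sum_{i\le k}\xi_{ji}^2<0 .$$

So $x^*$ is a strict local maximum of $g$ on $\mathcal X$.

Apply Lemma 7 with $\delta<b$. Every class has rank at least $k+1$ at the limit. Since $K(k+1)>d$, the classes cannot be orthogonal. ∎

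**Proof of Part II.** Put $\varphi_j(x)=\log(1+\pi_jx)-\pi_j\log(1+x)$. Subadditivity of $\log\det(I+\cdot)$ on positive semidefinite matrices gives

$$f(Z)\le g(x(Z)):=\sum_{j,i}\varphi_j(x_{ji}),$$

with equality at class-orthogonal points.

Since $\varphi_j'(0)=0<\varphi_j'(c)$, the spectrum of $K$ orthogonal lines is a strict local maximum of $g$. By Lemma 7, an open set of inputs has $f(Z^\infty)\le\sum_j\varphi_j(c)$.

Because $d>K$ and $m>K$, some class $j$ can instead be spread equally over two private dimensions. This changes the objective by

$$2\varphi_j(c/2)-\varphi_j(c)=(1-\pi_j)\log c+O(1),$$

which is positive for sufficiently small $\varepsilon$. ∎
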